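\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\m}{\boldsymbol{m}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\cwait}{\mathsf{wait}}
\newcommand{\cread}{\mathsf{read}}
\newcommand{\cout}{\mathsf{out}}

\title{How Sparse Can the Perturbation Be?\\
Tight Generalization Bounds for Sparse Sharpness\\ in ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

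\begin{abstract}
Sharpness-Aware Minimization (SAM) rests on a generalization bound. With $d$ parameters and $n$ examples, the worst training error in a ball around the weights bounds the test error of the randomly perturbed network, up to a gap $\widetilde O(\sqrt{d/n})$. Sparse SAM perturbs only a fraction $1-s$ of the parameters. We determine the resulting worst-case gap, up to constant factors, for fully connected ReLU networks of large width $H$ and depth $L\ge4$, with real weights and the 0--1 loss. We assume that $L$, $n$, the inverse radius and a sufficiently large norm bound are polynomial in $H$. For the best mask, $d$ is replaced by $d\min\{L,1/(1-s)\}$. A fixed mask of equally spaced layers attains this, and no rule that depends on the data and the weights does better. If every neuron has a trainable gain, a mask of density at most $2/H$ recovers the guarantee of SAM, and this density is optimal in order. In contrast, at any fixed sparsity $s>0$, including 50\%, the Fisher mask of Sparse SAM has a gap of the same order as no perturbation at all.
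\end{abstract}

\section{Introduction}

A classical explanation of why flat minima generalize is that their weights need not be specified precisely~\cite{flat}. Precision matters in deep networks. A ReLU network with $d$ real parameters and $L$ layers can memorize about $dL$ labels, because its layers can read many digits out of each weight~\cite{bmm,bhlm}.

Sharpness-Aware Minimization (SAM)~\cite{sam} targets the largest training loss in a ball around the weights. Foret \emph{et al.} show that this quantity bounds the test loss of the randomly perturbed network up to $\widetilde O(\sqrt{d/n})$. Compared with the VC bound, flatness therefore removes the factor $L$.

Mi \emph{et al.}~\cite{ssam} propose Sparse SAM (SSAM), in which a binary mask confines the perturbation to $k=(1-s)d$ parameters. Their variant SSAM-F keeps the parameters of largest Fisher information. They report the accuracy of SAM at sparsity $s=50\%$, and moderate losses on CIFAR at up to $99\%$. Their theory gives a convergence rate that does not depend on the mask, so it cannot tell how large $s$ may be or which mask to use. We ask:
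\begin{center}
\emph{How many parameters must be perturbed, and which ones,\\ for flatness to keep its generalization guarantee?}
\end{center}

We answer this for fully connected ReLU networks of width $H$ and depth $L$, with real weights and the 0--1 loss. The guarantee in question is uniform over weights and distributions, as in~\cite{sam}. Our bounds match up to constants in the polynomial regime of Assumptions~\ref{a:basic}--\ref{a:poly}. There are three contributions.
\begin{itemize}
\item We bound the test error of the randomly perturbed network by its sharpness on $k$ fixed parameters only. The gap is of order $\sqrt{d\Lambda\log H/n}$, where $\Lambda\asymp\min\{L,1/(1-s)\}$. With a trainable gain on each neuron, $\Lambda\asymp\min\{L,1+LH/k\}$, so two perturbed parameters per neuron are as good as all $d$.
\item We prove a matching lower bound for every mask rule. It comes from a network that fits random labels and keeps its advantage over chance under \emph{all} $k$-sparse perturbations of norm at most one.
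\item We show that the Fisher mask has the worst possible order. At any fixed sparsity its gap is of order $\min\{1,\sqrt{dL\log H/n}\}$, which is the VC rate.
\end{itemize}

\section{Related Work}

We review sparse perturbations, the capacity of deep networks, and noise injection.

\textbf{SAM and sparse perturbation.}
The bound of Foret \emph{et al.}~\cite{sam} is a PAC-Bayes bound with Gaussian noise on all weights, in the line of Dziugaite and Roy~\cite{dr}. The extended version of the SSAM paper states a generalization bound~\cite[Theorem~3]{ssam2}, but its right-hand side takes the maximum over the whole ball. It thus requires flatness in the unperturbed directions too. Mueller \emph{et al.}~\cite{samon} find empirically that perturbing only the affine parameters of normalization layers works well, and that SSAM-F is less effective at such high sparsity. Cheng \emph{et al.}~\cite{slsam} sparsify SAM by layers. We know of no earlier result that determines how the generalization gap depends on the number of perturbed parameters.

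\textbf{Capacity and bit extraction.}
Bartlett, Maiorov and Meir~\cite{bmm} store many labels in one weight and extract them bit by bit. Bartlett \emph{et al.}~\cite{bhlm} extract several bits at a time, and show that the largest VC dimension of ReLU networks lies between $\Omega(dL\log(d/L))$ and $O(dL\log d)$. This is the endpoint $k=0$ of our problem. We use both their storage idea and their layerwise counting of sign patterns. Later work gives refined memorization bounds~\cite{vys,yy}. The new difficulty here is that extraction must survive an adversary who picks the perturbed weights after seeing the network. We also rescale layers to weaken a perturbation, an idea of Dinh \emph{et al.}~\cite{dinh}.

\textbf{Noise injection.}
Fathollah Pour and Ashtiani~\cite{pa1,pa2} show that Gaussian noise on every neuron reduces the complexity of sigmoid networks. For recurrent networks, it makes the dependence on the sequence length logarithmic. We borrow their idea of comparing noisy layers in total variation. In our setting the activations are unbounded, the noise is on weights, and most layers may receive no noise.

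\section{Rethinking the Guarantee behind Sparse SAM}

This section defines the generalization gap of a mask and explains what controls it.

\subsection{Preliminary}

For an input $\h_0=\x\in[0,1]^H$, the network computes
\begin{equation}
\h_l=\relu\big(\boldsymbol\gamma_l\odot(W_l\h_{l-1})+\boldsymbol b_l\big),\quad 1\le l\le L,
\qquad \Phi(\w,\x)=\langle\boldsymbol v,\h_L\rangle ,
\end{equation}
where $W_l\in\mathbb R^{H\times H}$. In a \emph{plain network}, $\boldsymbol\gamma_l$ is the constant vector $\boldsymbol 1$. In a \emph{network with gains}, $\boldsymbol\gamma_l$ is trainable, as in the affine part of a normalization layer. The vector $\w\in\mathbb R^d$ collects all trainable parameters, so $LH^2\le d\le L(H^2+3H)$.

The predicted label is $+1$ if $\Phi>0$ and $-1$ otherwise. We write $f(\w,\x,y)$ for the 0--1 loss, $f_\cD$ for its mean under a distribution $\cD$, and $f_\cS$ for its mean on a sample $\cS$ of $n$ independent examples from $\cD$. For a mask $\m\in\{0,1\}^d$, the masked worst-case error is
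\begin{equation}
f_\cS^{\rho}(\w;\m)=\max_{\|\eps\|_2\le\rho}f_\cS(\w+\eps\odot\m).
\end{equation}
The ascent step of SSAM chooses one such $\eps$. Our lower bounds therefore also apply to the training error after that step.

A \emph{mask rule with budget $k$} assigns to each pair $(\w,\cS)$ a mask with at most $k$ ones. The \emph{Fisher rule} of SSAM-F selects the $k$ largest coordinates of
\begin{equation}
\hat F_{\w}=\frac1{N_F}\sum_{i=1}^{N_F}\big(\nabla_{\w}\log p_{\w}(y_i|\x_i)\big)^2,
\qquad p_{\w}(y|\x)=\frac1{1+e^{-y\Phi(\w,\x)}} .
\end{equation}
The square is entrywise. The sum may be over any nonempty subset of $\cS$, and ties may be broken arbitrarily.

Let $\bxi\sim\mathcal N(0,I_d)$ and $\sigma=\rho/(\sqrt k+\sqrt{2\log n})$. By Gaussian concentration,
\begin{equation}\label{eq:conc}
\Pr\big(\|\sigma\bxi\odot\m\|_2>\rho\big)\le 1/n .
\end{equation}
The masked analogue of the bound of~\cite{sam} is
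\begin{equation}\label{eq:cert}
\E_{\bxi}f_\cD(\w+\sigma\bxi\odot\m)\le f_\cS^\rho(\w;\m)+\Gamma
\qquad\text{for all }\|\w\|_2\le R .
\end{equation}
The \emph{gap} of a rule is the infimum of the $\Gamma\ge0$ such that, for every $\cD$, inequality~\eqref{eq:cert} holds with probability at least $1/2$ over $\cS$. The papers~\cite{sam,ssam2} also assume that noise does not decrease the test loss, which lets them put $f_\cD(\w)$ on the left. Our lower bounds on the gap use distributions with $f_\cD\equiv1/2$, so that assumption holds for them.

\subsection{Rethinking the Role of the Mask}

\textbf{Why does the PAC-Bayes proof not carry over?}
Masked noise lives on a $k$-dimensional affine subspace. The other $d-k$ coordinates are real numbers chosen from the data, so the divergence from a fixed prior is in general infinite. A proof must show that noise on some weights limits the use of all the others.

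\textbf{What can an unperturbed weight store?}
The following picture guides the proofs. Reading $T$ digits from a weight takes about $T$ consecutive layers of nearly exact computation. If noise interrupts the computation every $\Lambda$ layers, each weight can supply only about $\Lambda$ digits. A mask should therefore cut all long noiseless paths. Fisher information need not detect these paths, because a weight can determine many activation patterns while the output has zero derivative with respect to it.

\section{Methodology}

We first describe the optimal mask and the network used for the lower bounds. We then state the theorems.

\subsection{The periodic mask}

The \emph{block} of layer $l$ is $(W_l,\boldsymbol b_l)$ in a plain network and $(\boldsymbol\gamma_l,\boldsymbol b_l)$ in a network with gains. Let $P$ be the total size of the $L$ blocks, and define
\begin{equation}
P=\begin{cases}L(H^2+H)&\text{plain},\\ 2LH&\text{with gains},\end{cases}
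\qquad
\Lambda=\min\big\{L,\ \max\{1,P/k\}\big\},
\end{equation}
with $P/0=\infty$. In a plain network $d/2\le P\le d$, so $\Lambda$ is within a factor two of $\min\{L,1/(1-s)\}$.

The \emph{periodic mask} $\m^\star$ consists of the blocks of the layers whose index is divisible by $\lceil P/k\rceil$. It is empty if $P/k>L$. It has at most $k$ ones and does not depend on the data.

\subsection{Routed bit extraction}

The constructions of~\cite{bmm,bhlm} pass all inputs through one extraction circuit, so one perturbed weight can affect them all. We instead divide each layer into $\Theta(H)$ cells of constant size, of which each input activates exactly one. A pair of consecutive cells stores a tape of $T$ digits. The digits are also the addresses of the next $T$ cells that the input visits.

When the labels are random, these routes spread evenly over the network. A sparse perturbation then meets only a small fraction of them, provided that $kT/P$ is a small constant. This permits $T\asymp\Lambda$, and hence about $d\Lambda\log H$ stored labels.

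\subsection{Theoretical analysis}

Below, $c$, $C$ and $C_0$ are positive absolute constants. All statements hold for both architectures, each with its own value of $\Lambda$.

\begin{assumption}\label{a:basic}
(Radius and norm.) $0<\rho\le1\le R$ and $n\ge2$.
\end{assumption}

\begin{assumption}\label{a:large}
(Size.) $L\ge4$, $H\ge C_0$ and $n\ge C_0$.
\end{assumption}

\begin{assumption}\label{a:poly}
(Polynomial regime.) $R\ge d^{C_0}$, and $L,n,R,1/\rho\le H^K$ for a fixed $K$.
\end{assumption}

\begin{theorem}[Upper bound]\label{t:upper}
Under Assumption~\ref{a:basic}, let $0\le k\le d$ and $\delta\in(0,1)$. For every $\cD$, with probability at least $1-\delta$, all $\w$ with $\|\w\|_2\le R$ satisfy
\[
\E_{\bxi}f_\cD(\w+\sigma\bxi\odot\m^\star)\le f_\cS^\rho(\w;\m^\star)
+C\sqrt{\frac{d\Lambda\log(dnR/\rho)+\log(1/\delta)}{n}} .
\]
\end{theorem}

\begin{theorem}[Lower bound for all masks]\label{t:lower}
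Under Assumption~\ref{a:large}, let $0\le k\le d$. There is a distribution with $f_\cD\equiv1/2$ such that, with probability at least $0.9$, some $\w$ with $\|\w\|_2\le d^{C_0}$ satisfies
\[
\max_{\m:\ \boldsymbol1^T\m\le k}f_\cS^{1}(\w;\m)\le\frac12-c\min\Big\{1,\sqrt{\frac{d\Lambda\log H}{n}}\Big\}.
\]
\end{theorem}

\begin{theorem}[Lower bound for the Fisher mask]\label{t:fisher}
Under Assumption~\ref{a:large}, let $k=(1-s)d$ with $sH\ge C_0$, and put $V_F=s^2dL\log(sH)$. Write $\m_F$ for the Fisher mask at $\w$.
\begin{enumerate}
\item[(a)] There is a distribution with $f_\cD\equiv1/2$ such that, with probability at least $0.9$, some $\w$ with $\|\w\|_2\le d^{C_0}$ satisfies
\[
f_\cS^{1}(\w;\m_F)\le\tfrac12-c\min\big\{1,\sqrt{V_F/n}\big\}.
\]
\item[(b)] There is a distribution with noiseless labels such that, almost surely, some $\w$ with $\|\w\|_2\le d^{C_0}$ has the following property. For every $\|\eps\|_2\le1$, the network $\w+\eps\odot\m_F$ has zero training error, training cross-entropy at most $e^{-d}$, and test error at least $1-Cn/V_F$.
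\end{enumerate}
\end{theorem}

Since $f_\cS^\rho\le f_\cS^1$, both lower bounds hold for every radius $\rho\le1$.

\begin{corollary}\label{c:tight}
Under Assumptions~\ref{a:basic}--\ref{a:poly}, the optimal gap over all mask rules with budget $k$ is
\[
\Theta_K\Big(\min\Big\{1,\sqrt{d\Lambda\log H/n}\Big\}\Big).
\]
For fixed $s\in(0,1)$ with $sH\ge C_0$, the gap of the Fisher rule is $\Theta_{K,s}(\min\{1,\sqrt{dL\log H/n}\})$.
\end{corollary}

All proofs are in Appendix~\ref{app:proofs}.

\section{Comparison of Masks}

Table~\ref{tab:main} lists the cases of Corollary~\ref{c:tight}.

\begin{table}[ht]
\centering
\caption{Under Assumptions~\ref{a:basic}--\ref{a:poly}, the gap has order $\min\{1,\sqrt{d_{\rm eff}\log H/n}\}$.}
\label{tab:main}
\medskip
\begin{tabular}{lcc}
\toprule
Mask & $d_{\rm eff}$, plain & $d_{\rm eff}$, with gains\\
\midrule
Empty (no perturbation) & $dL$ & $dL$\\
Full (SAM) & $d$ & $d$\\
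Best rule, $k=(1-s)d$ & $d\min\{L,1/(1-s)\}$ & $d\min\{L,1+LH/k\}$\\
Fisher (SSAM-F), fixed $s>0$ & $dL$ & $dL$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Sparsity \emph{vs.} sample size.}
In a plain network, the sample size needed for a given gap is inversely proportional to the density of the best mask, until the density falls to $1/L$. Below that density, no mask improves the order of the VC bound. As the depth grows, the guarantee of SAM can be kept only at sparsities bounded away from one.

\textbf{Effect of gains.}
Gains do not change the set of functions that the network can represent. They do lower the cost of interrupting a layer from about $H^2$ perturbed parameters to $2H$. As the depth grows, a budget of the order of the number of neurons is then necessary and sufficient for the guarantee of SAM. This agrees with the observations of~\cite{samon}, though we do not claim that it is their cause.

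\textbf{Choice of mask at 50\% sparsity.}
In a plain network, perturbing every second layer keeps $d_{\rm eff}\asymp d$. Perturbing the half with the largest Fisher information gives $d_{\rm eff}\asymp dL$. By Theorem~\ref{t:fisher}(b), when $n\ll dL\log H$, a nearly exact global minimizer of the SSAM-F cross-entropy objective can have test error close to one.

\section{Conclusion}

For fully connected ReLU networks in the polynomial regime, we have determined the worst-case generalization gap of sparse sharpness at every budget. It is governed by how often the budget can interrupt the computation, and it interpolates between the PAC-Bayes rate of SAM and the VC rate. A periodic mask is optimal up to constants, whereas the Fisher mask at fixed sparsity stays at the VC rate.

\appendix
\section{Missing Proofs}\label{app:proofs}

We use two standard results.

\emph{Sign patterns} (Warren's bound; see~\cite[Theorem~8.3]{ab} and~\cite{bhlm}). For $N\ge D\ge1$ polynomials $p_i$ of degree at most $\Delta\ge1$ in $D$ variables, the vector $(\mathbf 1[p_i>0])_{i\le N}$ takes at most $2(2eN\Delta/D)^D$ values. Together with the trivial bounds for $N<D$ and $D=0$, this gives at most $(4eN\Delta)^D$ values for all $N\ge1$ and $D\ge0$.

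\emph{Rademacher bounds}~\cite[Chapter~3]{mrt}. A set of $\Pi$ vectors in $\{0,1\}^n$ has normalized Rademacher average at most $\sqrt{2\log\Pi/n}$. If a class of $[0,1]$-valued functions has Rademacher average at most $\mathfrak R$ on every sample of size $n$, then with probability at least $1-\delta$ every function in it has population mean at most its sample mean plus $2\mathfrak R+\sqrt{\log(1/\delta)/(2n)}$.

\subsection{Proof of Theorem~\ref{t:upper}}

Write $\tilde\w=\w+\sigma\bxi\odot\m^\star$, and note that $\sigma\le1$. The \emph{block input} of a masked layer $l$ is $\boldsymbol u=\h_{l-1}$ in a plain network and $\boldsymbol u=W_l\h_{l-1}$ in a network with gains. Set
\[
\eta=\frac{\sigma}{4nLHR},\qquad
J=\Big\lceil\log_{1+\eta}\big((2R)^{2L}(1+\sqrt H)\big)\Big\rceil .
\]
Let $Q_\infty$ round a real number toward zero to the grid $\{\pm((1+\eta)^j-1):j=0,1,\dots\}$. Then
\begin{equation}\label{eq:round}
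|Q_\infty(u)|\le|u|,\qquad |u-Q_\infty(u)|\le\eta\,(1+|Q_\infty(u)|).
\end{equation}
Let $Q$ round toward zero to the finite grid with $j\le J$. The \emph{rounded network} applies $Q$ entrywise to the block input of each masked layer. We denote its loss by $f^Q$.

\begin{lemma}\label{l:tv}
For all $\|\w\|_2\le R$ and all $(\x,y)$,
\[
|\E_{\bxi}f(\tilde\w,\x,y)-\E_{\bxi}f^Q(\tilde\w,\x,y)|\le2/n .
\]
\end{lemma}

\begin{proof}
We first round with $Q_\infty$. Fix a masked layer and its block input $\boldsymbol u$. The $H$ preactivations are independent. The $j$th has law $\mathcal N(\langle\boldsymbol\omega,\bar{\boldsymbol u}\rangle,\sigma^2\|\bar{\boldsymbol u}\|_2^2)$, where $\boldsymbol\omega$ lists the block parameters of neuron $j$, and $\bar{\boldsymbol u}$ is $(\boldsymbol u,1)$ in a plain network and $(u_j,1)$ with gains. Let $\hat{\boldsymbol u}$ be the corresponding vector for $Q_\infty(\boldsymbol u)$. By~\eqref{eq:round},
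\[
\|\bar{\boldsymbol u}-\hat{\boldsymbol u}\|_2\le\beta\|\hat{\boldsymbol u}\|_2,
\qquad \beta=2\eta\sqrt H\le\tfrac12 .
\]
Hence the ratio $t=\|\bar{\boldsymbol u}\|_2/\|\hat{\boldsymbol u}\|_2$ satisfies $|t-1|\le\beta$, and the two means differ by at most $R\beta\|\hat{\boldsymbol u}\|_2$. The Kullback--Leibler divergence of the original law from the rounded one is at most
\[
\tfrac12\big(t^2-1-2\log t+R^2\beta^2/\sigma^2\big)
\le\tfrac12\big(3\beta^2+R^2\beta^2/\sigma^2\big)\le2R^2\beta^2/\sigma^2 .
\]
Summing over neurons and applying Pinsker's inequality bounds the total variation distance by $\sqrt HR\beta/\sigma=1/(2nL)$, uniformly in $\boldsymbol u$.

Different layers have independent noise, so the activations form a Markov chain. Replacing its kernels one at a time shows that rounding with $Q_\infty$ changes the law of the output by at most $1/(2n)$.

By~\eqref{eq:conc}, $\|\tilde\w\|_2\le2R$ with probability at least $1-1/n$. On this event, induction and~\eqref{eq:round} give $1+\|\h_l\|_2\le(2R)^{2l}(1+\sqrt H)$ in the $Q_\infty$-network. The same bound holds for the block input of layer $l$. Thus $Q$ and $Q_\infty$ agree throughout the computation on this event.
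\end{proof}

\begin{lemma}\label{l:count}
Fix $(\x_i,y_i,\bxi_i)$ for $i\le n$. As $\w$ ranges over $\mathbb R^d$, the vector $(f^Q(\w+\sigma\bxi_i\odot\m^\star,\x_i,y_i))_{i\le n}$ takes at most $\Pi$ values, where $\log\Pi=O(d\Lambda\log(dnR/\rho))$.
\end{lemma}

\begin{proof}
The rounding operations split the network into consecutive segments with disjoint sets of parameters. Each segment has at most $\min\{L,\lceil P/k\rceil\}\le2\Lambda$ ReLU layers. Consider a segment with $D$ parameters, and fix its $n$ input vectors.

Once the activation patterns of its earlier layers are fixed, the $nH$ preactivations of its next layer are fixed polynomials in the $D$ parameters, of degree at most $2L+1$. Once all its activation patterns are fixed, the same holds for its outputs before rounding. Each rounded value is determined by $2J$ comparisons with grid points. In the last segment, each prediction is determined by one comparison.

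There are thus at most $2\Lambda+1\le3\Lambda$ stages, each with at most $2nHJ$ polynomials. By the sign pattern bound, the segment has at most $(8enHJ(2L+1))^{3\Lambda D}$ possible tuples of outputs. Each tuple fixes the inputs of the next segment. Multiplying over segments gives
\[
\log\Pi\le3d\Lambda\log\big(8enHJ(2L+1)\big).
\]
Finally, $J$ is bounded by a fixed polynomial in $dnR/\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Let $G_{\w}(\x,y)=\E_{\bxi}f^Q(\tilde\w,\x,y)$. Take independent uniform signs $\varsigma_i$ and independent copies $\bxi_i$ of $\bxi$. By Jensen's inequality and Lemma~\ref{l:count},
\begin{align*}
\E_\varsigma\sup_{\w}\frac1n\sum_i\varsigma_iG_{\w}(\x_i,y_i)
&\le\E_{\bxi_1,\dots,\bxi_n}\E_\varsigma\sup_{\w}\frac1n\sum_i\varsigma_if^Q(\w+\sigma\bxi_i\odot\m^\star,\x_i,y_i)\\
&\le\sqrt{2\log\Pi/n}.
\end{align*}
Apply the Rademacher bound to the functions $G_{\w}$, and use Lemma~\ref{l:tv} on both sides. With probability at least $1-\delta$, for all $\|\w\|_2\le R$,
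\[
\E_{\bxi}f_\cD(\tilde\w)\le\E_{\bxi}f_\cS(\tilde\w)+\frac4n+2\sqrt{\frac{2\log\Pi}n}+\sqrt{\frac{\log(1/\delta)}{2n}} .
\]
By~\eqref{eq:conc}, $\E_{\bxi}f_\cS(\tilde\w)\le f_\cS^\rho(\w;\m^\star)+1/n$.
\end{proof}

\subsection{The routed network}

Let $L\ge4$. Fix $q=2^r\ge2$ with $66q\le H$, and an integer $1\le T\le L/4$. Write $[q]=\{0,\dots,q-1\}$ and $B=8Lq^2+1$.

\textbf{Tapes and queries.}
A \emph{tape} is a triple $(a,i,j)$ with $T<a<L-T$ and $i,j\in[q]$. There are $N=(L-2T-1)q^2\ge Lq^2/4$ tapes. A \emph{query} is a tuple $z=(a,i,j,t,p)$, consisting of a tape, a digit position $1\le t\le T$ and a bit position $0\le p<r$. Its \emph{exit layer} is $a'=a+t+1\le L$. The number of queries is
\[
V(T)=NTr .
\]

Fix a labeling $\chi$ of the queries by $\pm1$. For a tape $(a,i,j)$ and $1\le t\le T$, let $g_t\in[q]$ be the number whose bit $p$ is one exactly when $\chi(a,i,j,t,p)=1$. Put $g_0=j$ and $g_{T+1}=0$. For $0\le\nu\le T$, define
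\[
\Theta_\nu^{a,i,j}=\Big(1,\ \sum_{\nu<t\le T}g_tB^{\nu+1-t},\ \sum_{\nu<t\le T}g_t^2B^{\nu+1-t}\Big).
\]
Storing the squares makes the squared distance to the next digit approximately a linear function of this vector.

\textbf{Cells and routes.}
Each layer has $3q$ cells, named $\cwait_u$, $\cread_u$ and $\cout_u$ for $u\in[q]$. The \emph{route} of the query $z$ is
\[
\pi_l=\begin{cases}\cwait_i&0\le l<a,\\ \cread_{g_{l-a}}&a\le l<a',\\ \cout_p&a'\le l\le L .\end{cases}
\]
Along the route travels a state $\zeta=(o,a,a',j_1,j_2,p_1,p_2,y,\theta_0,\theta_1,\theta_2)\in\mathbb R^{11}$, with initial value
\[
\zeta_0=(1,a,a',j,j^2,p,p^2,0,0,0,0).
\]
We call $\theta=(\theta_0,\theta_1,\theta_2)$ the \emph{tape coordinates}.

For each layer $l$ and cells $\pi,\pi'$, the table below defines a linear functional $\psi_l^{\pi\pi'}$ of the state, called the score, and a linear update $A_l^{\pi\pi'}$. Coordinates that are not mentioned are copied.
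\begin{center}\small
\begin{tabular}{lll}
\toprule
$\pi\to\pi'$ & score & update\\
\midrule
$\cwait_u\to\cwait_u$ & $2(a-lo)-o$ & none\\
$\cwait_u\to\cread_{v}$ & $o-2(a-lo)-2(j_2-2vj_1+v^2o)$ & $\theta\gets o\,\Theta_0^{l,u,v}$\\
$\cread_u\to\cread_{v}$ & $2(a'-lo)-o-2L(\theta_2-2v\theta_1+v^2\theta_0)$ & $\theta\gets S_v\theta$\\
$\cread_u\to\cout_{v}$ & $o-2(a'-lo)-2(p_2-2vp_1+v^2o)$ & $y\gets\pm o$, $\ \theta\gets0$\\
$\cout_u\to\cout_u$ & $o$ & none\\
all other pairs & $-o$ & none\\
\bottomrule
\end{tabular}
\end{center}
Here $S_v\theta=(\theta_0,\,B(\theta_1-v\theta_0),\,B(\theta_2-v^2\theta_0))$. The sign in the fourth row is $+$ exactly when bit $v$ of $u$ is one. We set $\Theta_0^{l,u,v}=0$ if $(l,u,v)$ is not a tape. Let $\zeta_l=A_l^{\pi_{l-1}\pi_l}\zeta_{l-1}$.

\begin{lemma}\label{l:route}
For every query and $1\le l\le L$, the score $\psi_l^{\pi_{l-1}\pi'}(\zeta_{l-1})$ is at least $1/2$ if $\pi'=\pi_l$, and at most $-1/2$ otherwise. Moreover, $\|\zeta_l\|_\infty\le B$ and $\|A_l^{\pi_{l-1}\pi'}\zeta_{l-1}\|_\infty\le B^2$ for all $\pi'$. The $y$-coordinate of $\zeta_L$ is $\chi(z)$.
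\end{lemma}

\begin{proof}
The first seven coordinates never change. Since $S_{g_\nu}\Theta_{\nu-1}=\Theta_\nu$, the tape coordinates of $\zeta_{a+\nu}$ equal $\Theta_\nu=\Theta_\nu^{a,i,j}$ for $0\le\nu\le t$. At all other layers they vanish. Their entries lie in $[0,2q^2]$, which gives the norm bounds. The step $\cread_{g_t}\to\cout_p$ sets $y=\chi(z)$.

It remains to check the scores. For $l\le a$, the first two rows of the table give $2(a-l)-1$ and $1-2(a-l)-2(j-v)^2$. These have the required signs and absolute value at least one.

For $a<l\le a'$, the tape coordinates of $\zeta_{l-1}$ are $\Theta_{l-1-a}$, whose leading digit is $g_{l-a}$. Summing the geometric tails gives
\[
\big|\theta_2-2v\theta_1+v^2\theta_0-(g_{l-a}-v)^2\big|\le\frac{2q^2}{B-1}=\frac1{4L}.
\]
So the score of $\cread_v$ is within $1/2$ of $2(a'-l)-1-2L(g_{l-a}-v)^2$. This number is at least $1$ if $l<a'$ and $v=g_{l-a}$, and at most $-1$ otherwise. The score of $\cout_v$ is $1-2(a'-l)-2(p-v)^2$. It equals $1$ if $l=a'$ and $v=p$, and is at most $-1$ otherwise.

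For $l>a'$, only $\cout_p$ has score $1$. All unlisted pairs have score $-1$.
\end{proof}

\textbf{Neurons.}
A cell $\pi$ consists of $22$ neurons $(\pi,\iota,\pm)$, where $\iota$ ranges over the state coordinates. The six neurons that belong to $\theta$ are its \emph{tape neurons}. For $\h\in\mathbb R^H$, let $D_\pi\h=(h_{\pi,\iota,+}-h_{\pi,\iota,-})_\iota$. Define the rows of a matrix $\bar W_l$ by
\begin{equation}\label{eq:W}
(\bar W_l\h)_{\pi',\iota,\pm}=\sum_\pi\Big[2B^2\,\psi_l^{\pi\pi'}(D_\pi\h)\pm\tfrac12\big(A_l^{\pi\pi'}D_\pi\h\big)_\iota\Big].
\end{equation}
The score switches a whole cell on or off, and it cancels exactly when $D_{\pi'}$ is applied.

The remaining $H-66q$ neurons of each layer are \emph{spare}. We use two variants.
\begin{itemize}
\item In the \emph{off} variant, spare input coordinates are $0$, and each spare neuron has preactivation $-\sum_\pi(D_\pi\h)_o$.
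\item In the \emph{on} variant, spare input coordinates are $1$, and each spare neuron copies its counterpart in the previous layer.
\end{itemize}
The input $\bar\h_0$ for the query $z$ has $\zeta_0$ on the $+$ neurons of $\cwait_i$, and zero on all other cell neurons. Distinct queries have distinct inputs. Put $\bar\h_l=\relu(\bar W_l\bar\h_{l-1})$, and define $\bar{\boldsymbol v}$ by
\[
\langle\bar{\boldsymbol v},\h\rangle=\sum_\pi(D_\pi\h)_y+\frac1{4H}\sum_{u\text{ spare}}h_u .
\]
Lemma~\ref{l:route} and induction give three facts for $l\ge1$. Every preactivation has absolute value at least one. The active neurons are those of $\pi_l$, together with the spare neurons in the on variant. Finally, $D_{\pi_l}\bar\h_l=\zeta_l$. We call this computation the \emph{ideal run}.

\textbf{Scaling.}
All the coefficients above are polynomially bounded in $H$ and $L$. Hence, for an absolute constant $C_1$, the number $M=(HL)^{C_1}$ bounds $H$, $L$, $B(1+q^2)$, the absolute row sums of each $\bar W_l$, and the entries of each $\bar\h_l$. Let $\lambda=200M^5$. The actual input is $\x_z=\bar\h_0/M\in[0,1]^H$. The actual parameters $\w_\chi$ are
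\[
W_1=\lambda M\bar W_1,\qquad W_l=\lambda\bar W_l\ \ (l\ge2),\qquad \boldsymbol b_l=0,\qquad \boldsymbol v=\lambda\bar{\boldsymbol v},
\]
together with $\boldsymbol\gamma_l=\lambda\boldsymbol1$ if there are gains. Thus $\|\w_\chi\|_2\le d^{C_0}$ for a suitable absolute $C_0$.

A parameter is \emph{critical} for $z$ if, for some $a\le l<a'$, it is either the gain of a tape neuron of $\pi_l$ in layer $l$, or a weight into such a neuron from a neuron that is active in the ideal run.

\begin{lemma}\label{l:stable}
Let $\|\eps\|_2\le1$. If $T=1$, or if $\eps$ vanishes on the parameters critical for $z$, then $\chi(z)\,\Phi(\w_\chi+\eps,\x_z)\ge d$.
\end{lemma}

\begin{proof}
Let $\mu=\lambda$ in a plain network and $\mu=\lambda^2$ with gains. Let $\tilde\h_0=\bar\h_0$, and for $l\ge1$ let $\tilde\h_l$ be the perturbed activation divided by $\mu^l$. By homogeneity,
\[
\tilde\h_l=\relu\big((\bar W_l+\Delta_l)\tilde\h_{l-1}+\boldsymbol\beta_l\big),
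\qquad \|\boldsymbol\beta_l\|_\infty\le\lambda^{-l}.
\]
Here $\bar W_l+\Delta_l=\operatorname{diag}(\boldsymbol1+\eps_{\gamma_l}/\lambda)(\bar W_l+\eps_{W_l}/\lambda)$, where $\eps_{W_1}$ is further divided by $M$, and $\eps_{\gamma_l}=0$ in a plain network. The absolute row sums of $\Delta_l$ are at most $3M/\lambda$. An entry of $\Delta_l$ is zero unless that weight or the gain of its row is perturbed. Set $\kappa=14M^2/\lambda$.

We prove the following by induction on $l$.
\begin{enumerate}
\item[(i)] $\tilde\h_l$ has the same support as $\bar\h_l$, and $\|\tilde\h_l\|_\infty\le2M$.
\item[(ii)] The state $\tilde\zeta_l=D_{\pi_l}\tilde\h_l$ and the spare activations are entrywise within $1/(4M)$ of their ideal values.
\end{enumerate}
Both claims hold for $l=0$. Assume that they hold up to layer $l-1$.

The matrix $\bar W_l$ reads only the differences $D_\pi\h$ and the spare activations. So (i) and (ii) give $\|\bar W_l(\tilde\h_{l-1}-\bar\h_{l-1})\|_\infty\le1/4$. Also,
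\[
\|\Delta_l\tilde\h_{l-1}+\boldsymbol\beta_l\|_\infty\le7M^2/\lambda=\kappa/2\le1/4 .
\]
Every preactivation is therefore within $1/2$ of its ideal value, which proves (i). All neurons of $\pi_l$ are active, so taking differences in~\eqref{eq:W} gives
\begin{equation}\label{eq:rec}
\tilde\zeta_l=A_l^{\pi_{l-1}\pi_l}\tilde\zeta_{l-1}+\boldsymbol e_l,\qquad
\boldsymbol e_l=D_{\pi_l}(\Delta_l\tilde\h_{l-1}+\boldsymbol\beta_l),\qquad \|\boldsymbol e_l\|_\infty\le\kappa .
\end{equation}

Each non-tape coordinate is copied or replaced by $\pm o$, so its error is at most $l\kappa$. The same bound holds for the spare activations. It also holds for the tape coordinates when $l<a$ or $l\ge a'$, because they are reset at layer $a'$.

Now let $l=a+\nu$ with $0\le\nu\le t$. Let $\alpha$ be the $o$-coordinate of $\tilde\zeta_{a-1}$, so that $|\alpha-1|\le L\kappa$. Put $E_\nu=\|\tilde\theta_{a+\nu}-\alpha\Theta_\nu\|_\infty$, where $\tilde\theta$ is the tape part of $\tilde\zeta$. The maps $S_v$ are linear, with absolute row sums at most $M$. Writing $\boldsymbol e^\theta$ for the tape part of $\boldsymbol e$, we get from~\eqref{eq:rec} that
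\[
E_0=\|\boldsymbol e_a^\theta\|_\infty,\qquad E_\nu\le ME_{\nu-1}+\|\boldsymbol e_{a+\nu}^\theta\|_\infty .
\]
If $T=1$, then $\nu\le1$ and $E_\nu\le2M\kappa$. If no critical parameter is perturbed, only the biases contribute to these $\boldsymbol e^\theta$. Since $a\ge T+1$, each has norm at most $2\lambda^{-T-1}$, and so
\[
E_\nu\le4M^T\lambda^{-T-1}\le4/\lambda\le\kappa .
\]
In both cases the error in the tape coordinates is at most $LM\kappa+2M\kappa\le3M^2\kappa\le1/(4M)$. This proves (ii).

Finally, $\Phi/(\lambda\mu^L)=\langle\bar{\boldsymbol v}+\eps_v/\lambda,\tilde\h_L\rangle$. This differs from $\chi(z)$ by at most
\[
\frac1{4M}+\frac14\Big(1+\frac1{4M}\Big)+\kappa<\frac12 .
\]
Hence $\chi(z)\Phi\ge\lambda\mu^L/2\ge d$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}

We use the off variant, and take $q$ to be the largest power of two with $66q\le H$. Let $\varphi(\chi)$ be the largest fraction of queries on which $\w_\chi+\eps$ disagrees with $\chi$, over all $\eps$ with $\|\eps\|_2\le1$ and at most $k$ nonzero entries.

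\begin{lemma}\label{l:load}
If $T=1$, then $\varphi\equiv0$. There is an absolute constant $c_1\in(0,1/4]$ such that, if $kT\le c_1P$ and $\chi$ is uniformly random, then $\E\varphi\le10^{-6}$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{l:stable}. For the second, we group parameters into disjoint \emph{sites}. In a plain network, the site $(l,\pi,\pi')$ holds the weights of layer $l$ from $\pi$ to $\pi'$. With gains, the site $(l,\pi')$ holds all incoming weights and gains of the cell $\pi'$ in layer $l$.

The tape $(a,i,j)$ determines the cells $\cwait_i,\cread_{g_0},\dots,\cread_{g_T}$ in layers $a-1,\dots,a+T$. It therefore visits $T+1$ sites, one in each layer $a,\dots,a+T$. As the spare neurons are off, these sites contain all parameters critical for its queries. Let $X_\omega$ be the number of tapes that visit the site $\omega$. All tapes have equally many queries, so Lemma~\ref{l:stable} gives
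\[
\varphi\le\frac1N\max_{|\Omega|\le k}\sum_{\omega\in\Omega}X_\omega .
\]

For uniform $\chi$, the digits $g_1,\dots,g_T$ of all tapes are independent and uniform on $[q]$. Thus $X_\omega$ is a sum of independent indicators, and
\[
\sum_\omega\operatorname{Var}X_\omega\le\sum_\omega\E X_\omega=(T+1)N\le2TN .
\]

We next bound each mean. In a plain network, a site $(l,\cwait_i,\cread_j)$ is visited by at most one tape. For a site $(l,\cread_u,\cread_v)$, each starting layer $a\in[l-T,l-1]$ contributes at most one to the mean. Indeed, for $a=l-1$ there are $q$ tapes with $j=u$, each visiting with probability $1/q$. For smaller $a$ there are $q^2$ tapes, each visiting with probability $1/q^2$. With gains, the same count shows that each $a\in[l-T,l]$ contributes at most $q$ to the mean of $(l,\cread_v)$. No other sites are visited. Hence $\E X_\omega\le2Tq_*$, where $q_*=1$ in a plain network and $q_*=q$ with gains.

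By the Cauchy--Schwarz inequality, every set $\Omega$ of at most $k$ sites satisfies
\[
\sum_{\omega\in\Omega}X_\omega\le2kTq_*+\Big(k\sum_\omega(X_\omega-\E X_\omega)^2\Big)^{1/2}.
\]
Taking expectations gives $\E\varphi\le x+\sqrt x$, where $x=2kTq_*/N$. Since $N\ge Lq^2/4$ and $q>H/132$, we have $x=O(kT/P)$ in both architectures. It remains to take $c_1$ small.
\end{proof}

The next lemma is the usual majority-vote argument for random labels, modified to allow a small set of errors chosen by an adversary.

\begin{lemma}\label{l:major}
Let $\cD$ be uniform on $V'$ distinct inputs, with an independent uniform label, where $1000\le V'\le n$. Let $\chi$ assign to each input its majority label in $\cS$, with ties broken by fair coins. Then $f_\cD\equiv1/2$, and $\chi$ is uniformly distributed.

Let $\varphi\ge0$ be any random variable with $\E\varphi\le10^{-6}$. With probability at least $0.9$, every classifier that disagrees with $\chi$ on at most $\varphi V'$ of these inputs has training error at most $\frac12-\frac1{16}\sqrt{V'/n}$.
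\end{lemma}

\begin{proof}
The first two claims follow from the symmetry of the labels. Let $Y_z$ be the sum of the sample labels at the input $z$. A classifier $g$ has training error $\frac12-\frac1{2n}\sum_zg(z)Y_z$. Under the hypothesis, the Cauchy--Schwarz inequality gives
\[
\sum_zg(z)Y_z\ge Z_1-Z_2,\qquad Z_1=\sum_z|Y_z|,\qquad Z_2=2\Big(\varphi V'\sum_zY_z^2\Big)^{1/2}.
\]

We have $\E Y_z^2=n/V'\ge1$ and $\E Y_z^4\le n/V'+3(n/V')^2\le4(n/V')^2$. H\"older's inequality yields
\[
\E|Y_z|\ge\frac{(\E Y_z^2)^{3/2}}{(\E Y_z^4)^{1/2}}\ge\frac12\sqrt{n/V'},
\]
so $\E Z_1\ge\frac12\sqrt{nV'}$. Replacing one example changes $Z_1$ by at most two, so the Efron--Stein inequality gives $\operatorname{Var}Z_1\le2n$. By Chebyshev's inequality,
\[
\Pr\big(Z_1<\tfrac14\sqrt{nV'}\big)\le32/V'\le0.032 .
\]

Also, $\E Z_2\le2\sqrt{nV'\,\E\varphi}\le0.002\sqrt{nV'}$. By Markov's inequality, $\Pr(Z_2>\frac18\sqrt{nV'})\le0.016$. Outside these two events, $Z_1-Z_2\ge\frac18\sqrt{nV'}$.
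\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $T_0=\max\{1,\lfloor c_1\Lambda\rfloor\}$. Then $c_1\Lambda/2\le T_0\le L/4$, and so $V(T_0)=\Omega(d\Lambda\log H)$. If $T_0\ge2$, then $\Lambda\le P/k$, and hence $kT_0\le c_1P$. Thus Lemma~\ref{l:load} gives $\E\varphi\le10^{-6}$ for every $1\le T\le T_0$.

Suppose that $n\ge V(1)$. Choose the largest $T\le T_0$ with $V(T)\le n$. Since $V(T+1)\le2V(T)$, we have $V(T)\ge\min\{V(T_0),n/2\}$, which is at least $1000$ when $C_0$ is large. Apply Lemma~\ref{l:major} to all the inputs $\x_z$, with $\varphi=\varphi(\chi)$. With probability at least $0.9$, every allowed perturbation of $\w_\chi$ has training error at most
\[
\frac12-\frac1{16}\min\Big\{\frac1{\sqrt2},\sqrt{V(T_0)/n}\Big\}.
\]

Suppose instead that $n<V(1)$. Take $T=1$, and apply Lemma~\ref{l:major} to any $n$ of the inputs $\x_z$. Extend $\chi$ arbitrarily to the other queries. Now $\varphi=0$, and the bound is $\frac12-\frac1{16}$.

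The existence of a suitable $\w$ depends on $\cS$ alone and not on the tie-breaking coins. It therefore has probability at least $0.9$ over $\cS$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:fisher}}

We use the on variant with $T=\lfloor L/4\rfloor$, and take $q$ to be the largest power of two with $66q\le sH/4$. Then $q>sH/528$ and $T\ge L/8$, so $V(T)=\Omega(V_F)$.

\begin{lemma}\label{l:fisher}
For every $\chi$, a Fisher mask at $\w_\chi$ computed from examples with inputs among the $\x_z$ contains no incoming weight and no gain of a tape neuron.
\end{lemma}

\begin{proof}
At each $\x_z$, all preactivations are nonzero. The activation pattern is therefore constant near $\w_\chi$, and $\Phi$ is differentiable there. Moreover,
\[
\nabla_{\w}\log p_{\w}(y|\x_z)=y\,\big(1-p_{\w}(y|\x_z)\big)\nabla_{\w}\Phi(\w,\x_z),
\]
and the scalar factor is nonzero.

Change an incoming weight or the gain of a tape neuron by a small amount. In its layer, this can alter only the tape coordinates of the state. The later layers apply the updates $A_l^{\pi_{l-1}\pi_l}$ exactly, because the scores cancel. No update of a non-tape coordinate reads $\theta$, and neither do the spare neurons. The output reads only $y$ and the spare neurons, so it does not change. These parameters thus have Fisher value zero.

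Now increase a weight between two spare neurons of consecutive layers, including a weight that is currently zero. The activation of its target increases at a positive rate. The increase is copied to layer $L$, where the output weight is positive, and no cell is affected. So all $L(H-66q)^2$ such weights have positive Fisher value. Since $d\le L(H+2)^2$ and $sH\ge8$,
\[
\frac{L(H-66q)^2}{d}\ge\Big(1-\frac{66q+2}{H+2}\Big)^2\ge\Big(1-\frac s2\Big)^2\ge1-s .
\]
At least $k$ parameters have positive Fisher value, so none with value zero is selected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fisher}]
By Lemma~\ref{l:fisher}, the mask $\m_F$ contains no critical parameter. Lemma~\ref{l:stable} then gives
\begin{equation}\label{eq:allright}
\chi(z)\,\Phi(\w_\chi+\eps\odot\m_F,\x_z)\ge d
\qquad\text{for all $\chi$, all $z$ and all }\|\eps\|_2\le1 .
\end{equation}

For (a), apply Lemma~\ref{l:major} to any $\min\{n,V(T)\}$ of the inputs $\x_z$, with $\varphi=0$, and extend $\chi$ arbitrarily.

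For (b), let $\cD$ be uniform on all the inputs $\x_z$, with label $+1$. Set $\chi(z)=1$ if $\x_z$ occurs in $\cS$, and $\chi(z)=-1$ otherwise. By~\eqref{eq:allright}, each training example is classified correctly, with cross-entropy at most $\log(1+e^{-d})\le e^{-d}$. Every other input is misclassified, so the test error is at least $1-n/V(T)$.
\end{proof}

\subsection{Proof of Corollary~\ref{c:tight}}

Assumption~\ref{a:poly} gives $\log(dnR/\rho)=O_K(\log H)$, and every gap is at most one. Theorem~\ref{t:upper} with $\delta=1/2$ therefore gives the first upper bound. Theorem~\ref{t:lower} gives the matching lower bound, because its weight vector has norm at most $R$ and works for all masks at once.

For the Fisher rule, Theorem~\ref{t:fisher}(a) gives the lower bound, since $\log(sH)=\Omega_s(\log H)$. For the upper bound, apply Theorem~\ref{t:upper} with $k=0$ and norm bound $R+1$. It bounds $f_\cD(\w')-f_\cS(\w')$ by $O_K(\sqrt{dL\log H/n})$ for all $\|\w'\|_2\le R+1$. Averaging over $\w'=\w+\sigma\bxi\odot\m_F$ and using~\eqref{eq:conc} yields~\eqref{eq:cert}, at an additional cost of $1/n$. \qed

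\section{Limitations}

Our results concern what a masked sharpness value can guarantee in the worst case. They do not show that a training algorithm finds the networks we construct, and they do not conflict with the accuracies reported in~\cite{ssam}. Theorem~\ref{t:upper} is informative only when $n$ exceeds $d$. Like the bound of~\cite{sam}, it uses the exact inner maximum, which one ascent step only approximates. Theorem~\ref{t:lower} is for the 0--1 loss and for a perturbation shared by the whole sample.

The lower bounds use activations that grow exponentially with depth, and weights with many significant digits. High precision is unavoidable: with $b$ bits per weight, counting alone gives a gap of $O(\sqrt{db/n})$. We have not treated skip connections, weight sharing or normalization by batch statistics.

\end{document}
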